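# The Cost of Identifying Active Manifolds in Randomly Tilted Regularization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2011, Hare [11] confirmed a conjecture of Tseng on minimizing $f+P$, with $f$ smooth and $P$ prox-regular and partly smooth: if any method converges to a nondegenerate solution, then one proximal subproblem identifies the active manifold after finitely many iterations. We ask how many iterations are needed when $f$ is nonconvex and the objective is tilted by a random linear term. Counting evaluations of $f$ and its derivatives, the answer is governed by the square of the Lipschitz constant $M$ of the Hessian.

If $P$ is convex and semialgebraic with bounded domain, a randomized trust region method with globally solved subproblems identifies the active manifold of a strict local minimizer with high probability. It takes $1+M^2$ iterations, up to a factor polynomial in the dimension and the other parameters.

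Our main result is that no method has a better exponent. For each $\alpha>0$ we construct box constrained $\ell_1$ problems, in dimension $O(\log^2M)$ and with all other parameters polylogarithmic in $M$, on which every randomized algorithm needs $M^{2-\alpha}$ evaluations. This holds for any tilt in $[-\frac12,\frac12]^n$ chosen independently of $f$. With $P=0$, the construction shows that no independent linear perturbation improves the exponent in the $\varepsilon^{-2}$ complexity of finding an $\varepsilon$-stationary point, even in dimension $O(\log^2(1/\varepsilon))$.

**Key Words:** Nonconvex Optimization, Active Constraint Identification, Smoothed Analysis, Oracle Complexity

**AMS 2020 Subject Classification:** Primary: 90C60, 90C26. Secondary: 49K40, 65K05.

## 1.1 Introduction

We study the regularization problem

$$\min_x F_v(x),\qquad F_v(x):=f(x)+P(x)-\langle v,x\rangle, \tag{1.1}$$

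where $f$ is $\mathscr C^2$ on $\mathbf R^n$, $P$ is a structured nonsmooth function such as the $\ell_1$ norm, and $v$ is a *tilt*.

Tseng and Yun [17] approach such problems through quadratic models of $f$. Hare [11] proved that their iterates reach the active manifold of a nondegenerate limit in finite time. He also proved Tseng's conjecture that the points

$$p^t=\operatorname{argmin}_p\Big\{\langle\nabla f(x^t)-v,p\rangle+\frac r2|p-x^t|^2+P(p)\Big\} \tag{1.2}$$

do the same, whichever method generates the convergent sequence $x^t$. Tseng's interest, recorded in [11], was in accelerating algorithms. For that purpose one needs to know how long the wait is.

Bounds are known for convex problems. Nutini, Schmidt and Hare [15] treat strongly convex $f$, and their count is logarithmic in the inverse of the nondegeneracy margin. Díaz, Izquierdo Lehmann, Lu and Yang [8] treat convex primal-dual problems under an error bound.

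For nonconvex semialgebraic problems, almost every tilt makes every local minimizer nondegenerate, with quadratic growth [9]. One might therefore hope that a random tilt makes identification fast, in the sense of the smoothed analysis of Spielman and Teng [16]. Cortild and Cartis [5] have recently obtained improved complexity bounds from random perturbations of convex and gradient dominated functions.

We determine how far this hope is justified. Let $M$ be the Lipschitz constant of $\nabla^2f$. Theorem 1.3.1 treats every convex semialgebraic $P$ with bounded domain, and tilts that are Gaussian or similarly spread. It shows that $1+M^2$ iterations suffice with high probability, up to polynomial factors. No margin, error bound or growth condition is assumed.

Theorem 1.3.5 shows that $M^{2-\alpha}$ evaluations are necessary for every method, on box constrained $\ell_1$ problems in dimension $O(\log^2M)$. With high probability, all critical points of these problems are nondegenerate with margin $1/2$. In particular, if only the size of the Hessian is controlled, identification after a random tilt can require $2^{\Omega(\sqrt n)}$ evaluations.

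The closest lower bounds concern $\varepsilon$-stationary points of unperturbed smooth functions. Carmon, Duchi, Hinder and Sidford [4] prove the bound $\varepsilon^{-2}$. Their dimension exceeds the number of queries, so they do not exclude a bound polynomial in $n$ and $\log(1/\varepsilon)$. The low dimensional constructions of [18, 3, 13] hide a long valley of very small slope, and give no guarantee once a larger tilt is added. Theorem 1.3.5 gives $\varepsilon^{-2+\alpha}$ in polylogarithmic dimension, for every fixed tilt.

Section 1.2 collects definitions and tools. Section 1.3 proves the upper bound and then the lower bound. Section 1.4 describes what remains open.

## 1.2 Definitions and Notations

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for the closed ball. The function $P$ is always proper, lsc and convex, and

$$\operatorname{prox}_rP(z):=\operatorname{argmin}_p\{P(p)+\tfrac r2|p-z|^2\}.$$

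This mapping and its difference from the identity are both nonexpansive. Moreover, $u\in\partial P(x)$ if and only if $x=\operatorname{prox}_rP(x+u/r)$. A point $x$ is *$\varepsilon$-critical* for $F_v$ if $\operatorname{dist}(0,\nabla f(x)-v+\partial P(x))\le\varepsilon$.

A *query* at $x$ returns the value of $f$ and all of its existing derivatives at $x$. Only queries are counted.

**Definition 1.2.1 (active manifold and degree)** *Let $P$ be semialgebraic, fix $r>0$, and fix a finite partition of $\operatorname{dom}P$ into semialgebraic sets $\mathscr M_i$. The* active manifold *of a point is the piece containing it. The* degree *is the least $d\ge1$ such that some nonzero polynomial of degree at most $d$ vanishes on the boundaries of all the sets $(\operatorname{prox}_rP)^{-1}(\mathscr M_i)$.*

These boundaries are semialgebraic of dimension less than $n$, so $d$ is finite. The terminology agrees with that of Lewis [14] when $P$ is partly smooth relative to each piece. That is the case of interest, although our proofs do not need it.

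**Example 1.2.2 ($\ell_1$ norm)** Let $P$ equal $\|x\|_1$ on $[-R,R]^n$ and $+\infty$ elsewhere. The pieces are the products of the sets $\{-R\}$, $(-R,0)$, $\{0\}$, $(0,R)$, $\{R\}$, and $d\le4n$. The active manifold of $x$ determines its support $\{i:x_i\ne0\}$.

**Definition 1.2.3 (spread tilt)** *A random vector $v$ is* $\sigma$-spread *if, for every vector $h$, the laws of $v$ and $v+h$ are within $|h|/\sigma$ in total variation.*

A Gaussian vector with covariance $\sigma^2I$ is $\sigma$-spread. A uniform vector in a unit cube is $n^{-1/2}$-spread.

The next lemma is a quantitative form of Jensen's lemma [6, Lem A.3].

**Lemma 1.2.4 (tilting gives quadratic growth)** *Let $H$ be proper and lsc, with domain in a ball of radius $\rho$. Let $\mu>0$, and let $u$ be Gaussian with covariance $s^2I$. With probability at least $1-\sqrt n\,\mu\rho/s$, there is a point $\bar x\in\operatorname{dom}H$ such that*

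$$H(p)-\langle u,p\rangle\ge H(\bar x)-\langle u,\bar x\rangle+\tfrac\mu2|p-\bar x|^2\quad\text{for all }p. \tag{1.3}$$

*Proof.* Center the ball at the origin. The set $\mathscr G$ of vectors $u$ admitting such a point $\bar x(u)$ is closed, by compactness and lower semicontinuity. Define $\Lambda(u)=u-\mu\bar x(u)$ on $\mathscr G$.

Adding two copies of (1.3) gives
$$\langle u-u',\bar x(u)-\bar x(u')\rangle\ge\mu|\bar x(u)-\bar x(u')|^2,$$
so $\Lambda$ is nonexpansive. It also maps onto $\mathbf R^n$. Indeed, if $x$ minimizes $H-\frac\mu2|\cdot|^2-\langle u',\cdot\rangle$, then (1.3) holds with $u=u'+\mu x$ and $\bar x=x$.

As $\Lambda$ moves points by at most $\mu\rho$, we have $B(a,t-\mu\rho)\subset\Lambda(\mathscr G\cap B(a,t))$ for $t>\mu\rho$. Nonexpansive maps do not increase volume. Hence $\mathscr G$ fills at least a fraction $1-n\mu\rho/t$ of every ball of radius $t$.

The law of $u$ is a mixture of uniform laws on concentric balls of radius $s\sqrt Y$, where $Y$ is chi-squared with $n+2$ degrees of freedom. Since $\mathbf E[Y^{-1/2}]\le(\mathbf E[Y^{-1}])^{1/2}=n^{-1/2}$, the result follows. ∎

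We also need two published estimates. The first is the hypersurface case of [1, Thm 1.1], and the second is from [12].

**Theorem 1.2.5 (volume of tubes)** *Let $\Sigma\subset\mathbf R^n$ be the zero set of a nonzero polynomial of degree at most $d$, and let $0<\tau\le1/(5nd)$. The points within $\tau S$ of $\Sigma$ fill at most a fraction $44nd\tau$ of any ball of radius $S$.*

**Theorem 1.2.6 (Hoeffding's inequality)** *Consider $k$ independent random variables with values in an interval of length $\ell$. Their average exceeds its mean by $s>0$ or more with probability at most $\exp(-2ks^2/\ell^2)$.*

## 1.3 Active Manifold Identification

### 1.3.1 Manifold Identification via Quadratic Subproblems

In this subsection $P$ is convex and semialgebraic, and its domain has diameter at most $D$. On this domain, $\|\nabla^2f\|\le r$ and $\nabla^2f$ is $M$-Lipschitz, with $r,M>0$. The tilt $v$ is $\sigma$-spread. We fix $x^0\in\operatorname{dom}P$, a tolerance $\delta\in(0,1)$, and a positive number

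$$\Gamma\ge\sigma D+\mathbf E\,[F_v(x^0)-\min F_v].$$

Lemma 1.2.4, like the isolation lemmas of discrete optimization [2], concerns global minimizers. To apply it to the output of a local method, we move the tilt along a random walk that reaches $v$ at a time the iterates cannot anticipate. Random walk perturbations are used for a related purpose in online learning [7].

Set

$$N=\Big\lceil\frac{2^{32}n^5\Gamma^4M^2}{\sigma^6\delta^{14}}\Big\rceil,\qquad K=\frac{n\Gamma}{\delta^2\sigma^2},\qquad\mu=\frac{\delta^3}{128nK},$$

$$\eta=\frac{\delta\sigma}{\sqrt{nN}},\qquad\eta'=\frac{\delta\eta}{4\sqrt n},\qquad\rho=\frac{32K\eta}\delta.$$

Substitution gives

$$\Gamma/N=K\eta^2,\qquad\sqrt n\,\mu\rho/\eta'=\delta,\qquad16M\rho\le\mu,\qquad M\rho^3/3\le K\eta^2. \tag{1.4}$$

We use the Tseng–Yun model with the exact Hessian,

$$Q(p;x,u)=\langle\nabla f(x)-u,p-x\rangle+\tfrac12(p-x)'\nabla^2f(x)(p-x)+P(p).$$

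Draw $T$ uniformly from $\{0,\dots,N-1\}$ and standard Gaussian vectors $\xi_1,\dots,\xi_N,\xi'$, independently of each other and of $v$. Put

$$v_0=v-\eta(\xi_1+\dots+\xi_T)-\eta'\xi',\qquad v_{t+1}=v_t+\eta\xi_{t+1},$$

so that $v=v_T+\eta'\xi'$. Breaking ties by a fixed measurable rule, compute

$$x^{t+1}\in\operatorname{argmin}\{Q(p;x^t,v_{t+1}):p\in B(x^t,\rho)\}\quad\text{for }t<T, \tag{1.5}$$

$$x^{t+1}\in\operatorname{argmin}\{Q(p;x^t,v):p\in B(x^T,\rho)\}\quad\text{for }t\ge T. \tag{1.6}$$

Each iteration makes one query. The method uses $v$ only through $\nabla f-v$, so it needs access only to the perturbed problem. The subproblems may be nonconvex, and we do not claim that they can be solved in polynomial time.

**Theorem 1.3.1 (identification in order $M^2$ iterations)** *Under the assumptions of this subsection, let $d$ be the degree, and put*

$$\Theta=\frac{8\sqrt n}{\delta}\Big(1+\frac{32rK}\delta\Big),\qquad I=\big\lceil\log_2\log_4(176\,nd\,\Theta^n/\delta)\big\rceil.$$

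*With probability at least $1-5\delta$, there is a strict local minimizer $\bar x$ of $F_v$, with active manifold $\mathscr M$, such that*

*i) $|x^t-\bar x|\le\rho\,4^{-2^{t-N}}$ for all $t\ge N$;*

*ii) both $x^t$ and the solution $p^t$ of (1.2) lie in $\mathscr M$ for all $t\ge N+I$.*

*Proof.* Consider the alternative experiment in which $v_0$ has the prescribed law of the tilt, independently of $T$ and the Gaussian vectors, and $v$ is defined as $v_T+\eta'\xi'$. Given $T$ and the Gaussian vectors, the two experiments differ by a translation of $v_0$. The expected length of this translation is at most $\eta\sqrt{nN}=\delta\sigma$, so probabilities in the two experiments differ by at most $\delta$. It suffices to bound the failure probability in the alternative experiment by $4\delta$.

*Step 1: minimizers over $B(x^T,\rho)$ are interior.* For this step, continue (1.5) up to $x^N$, so that the sequence is independent of $T$. Let $\omega=M\rho^3/3$ and

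$$\Delta_t=F_{v_{t+1}}(x^t)-F_{v_{t+1}}(x^{t+1})+\omega.$$

The Taylor error of the model on $B(x^t,\rho)\cap\operatorname{dom}P$ is at most $\omega/2$. Hence, for every $p$ in this set,

$$\Delta_t\ge F_{v_t}(x^t)-F_{v_t}(p)+\eta\langle\xi_{t+1},p-x^t\rangle. \tag{1.7}$$

Taking $p=x^t$ shows $\Delta_t\ge0$. The quantities $h_t=F_{v_t}(x^t)-F_{v_t}(x^0)$ satisfy

$$h_{t+1}=h_t-\eta\langle\xi_{t+1},x^t-x^0\rangle-\Delta_t+\omega,$$

and the inner product has mean zero. Also $h_0=0$, and
$$-h_N\le F_{v_0}(x^0)-\min F_{v_0}+D|v_N-v_0|.$$
Summing and taking expectations gives $\sum_{t<N}\mathbf E\Delta_t\le\Gamma+N\omega$.

Let $\bar\Delta_t$ be the conditional expectation of $\Delta_t$ given $v_0,\xi_1,\dots,\xi_t$. By (1.4), $\mathbf E\bar\Delta_T\le2K\eta^2$. Markov's inequality shows that, outside an event of probability $2\delta$,

$$\bar\Delta_T\le2K\eta^2/\delta\quad\text{and}\quad|v-v_T|\le\eta/4. \tag{1.8}$$

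Integrating (1.7) over the half space $\langle\xi_{t+1},p-x^t\rangle\ge0$, and using $\Delta_t\ge0$ elsewhere, gives

$$\bar\Delta_t\ge\tfrac12\big(F_{v_t}(x^t)-F_{v_t}(p)\big)+\eta|p-x^t|/\sqrt{2\pi}.$$

Since $\sqrt{2/\pi}>3/4$, the bounds (1.8) imply

$$F_v(p)-F_v(x^T)\ge\tfrac\eta2|p-x^T|-4K\eta^2/\delta\quad\text{for all }p\in B(x^T,\rho).$$

Thus any minimizer $\bar x$ of $F_v$ over $B(x^T,\rho)$ satisfies $|\bar x-x^T|\le8K\eta/\delta=\rho/4$.

*Step 2: quadratic convergence.* Given $x^T$ and $v_T$, the tilt $v$ is Gaussian with covariance $\eta'^2I$. By Lemma 1.2.4 and (1.4), outside a further event of probability $\delta$,

$$F_v(p)\ge F_v(\bar x)+\tfrac\mu2|p-\bar x|^2\quad\text{for all }p\in B(x^T,\rho).$$

So $\bar x$ is a strict local minimizer.

For $t\ge T$ let $e_t=|x^t-\bar x|\le2\rho$. Let $E_t$ be $f$ minus its second order Taylor polynomial at $x^t$, so that $|\nabla E_t(p)|\le\frac M2|p-x^t|^2$ on $\operatorname{dom}P$. Comparing $x^{t+1}$ with $\bar x$ in (1.6) gives

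$$\tfrac\mu2e_{t+1}^2\le E_t(x^{t+1})-E_t(\bar x)\le\tfrac M2(e_t+e_{t+1})^2e_{t+1}.$$

Hence $\mu e_{t+1}\le2Me_t^2+4M\rho\,e_{t+1}$, and (1.4) yields $e_{t+1}\le e_t^2/\rho$. As $e_T\le\rho/4$ and $T<N$, this proves i).

*Step 3: identification.* Write $\operatorname{prox}$ for $\operatorname{prox}_rP$, and let

$$\bar z=\bar x+\frac{v-\nabla f(\bar x)}r,\qquad\Phi(z)=\nabla f(\operatorname{prox}z)+r(z-\operatorname{prox}z).$$

Then $\operatorname{prox}\bar z=\bar x$ and $\Phi(\bar z)=v$, and $\Phi$ is $2r$-Lipschitz. By Step 1, $\bar z$ lies in the ball of radius $S=\rho+\eta/r$ about $x^T+(v_T-\nabla f(x^T))/r$. This ball does not depend on $\xi'$.

Let $\Sigma$ be the zero set from Definition 1.2.1, and let $\tau=\delta/(44nd\,\Theta^n)$. Consider the part of the ball within $\tau S$ of $\Sigma$. By Theorem 1.2.5, its image under $\Phi$ has volume at most $44nd\tau(4rS)^n$. The conditional density of $v$ is at most $(2\eta')^{-n}$, and $2rS/\eta'=\Theta$. So $v$ lies in this image with probability at most $\delta$.

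Outside this last event, $B(\bar z,\tau S)$ misses $\Sigma$. Being connected, it is mapped by $\operatorname{prox}$ into $\mathscr M$.

Let $t\ge T+I$. Then $4e_t\le\tau S$. The point $p^t$ is the image under $\operatorname{prox}$ of $x^t+(v-\nabla f(x^t))/r$, which is within $2e_t$ of $\bar z$. Hence $p^t\in\mathscr M$.

Finally, $|x^{t+1}-x^T|\le\rho/2$, so the constraint in (1.6) is inactive and

$$u:=v-\nabla f(x^t)-\nabla^2f(x^t)(x^{t+1}-x^t)\in\partial P(x^{t+1}).$$

Thus $x^{t+1}=\operatorname{prox}(x^{t+1}+u/r)$, where $|x^{t+1}+u/r-\bar z|\le4e_t$. Hence $x^{t+1}\in\mathscr M$, which proves ii). ∎

### 1.3.2 Manifold Identification by Any Technique

We now build a function on which every method is slow. The construction has three ingredients.

First, no tilt can remove an obstruction that is periodic. We add a periodic term that turns the gradient, on a block of $k$ coordinates, into a staircase. A nearly critical point must then have most coordinates of the block on the steep parts of the staircase. Their positions are secret.

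Second, we reuse a few blocks at many scales, like the digits of a counter. A coarse staircase is switched on only after the secrets of $m$ finer ones have been found.

Third, the fine staircases must switch on something much larger than themselves without creating critical points. Concentration of measure makes this possible. Almost all of the height of the coarse staircase can be left on permanently, since a query that does not know the secret is very unlikely to see it.

Making a function uninformative near its typical value is a device familiar from [10]. Revealing one secret per query follows the pattern of [4].

**The construction.** Fix integers $m\ge4$, $J\ge2$ and $k\ge1$, and put

$$\beta=\frac1{4000},\qquad A=\frac m\beta,\qquad\gamma=\frac\beta{2A},\qquad\lambda_j=A^{1-j/2}.$$

Below, $C$ denotes constants that depend only on $m$.

Let $\phi$ be the 1-periodic extension of $\frac1{24}-\frac12(t-\frac12)^2$ from $[0,1]$, convolved with a smooth even probability density supported in $[-0.01,0.01]$. Then $\phi$ has mean zero, $-\frac1{12}\le\phi\le\frac1{24}$, and $|\phi'|\le\frac12$. Moreover,

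$$\begin{aligned}t+\phi'(t)&\in\mathbf Z+\tfrac12&&\text{if }\operatorname{dist}(t,\mathbf Z)\ge0.01,\\ \phi(t)&\le-\tfrac1{12}+0.01&&\text{otherwise.}\end{aligned} \tag{1.9}$$

Choose two further smooth functions on $\mathbf R$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,-0.06]$, equals $0$ on $[-0.03,\infty)$, and has $|\chi'|\le40$;
- $\kappa(t)=t$ for $|t|\le\gamma$, $\kappa(t)=0$ for $|t|\ge2\gamma$, and $|\kappa|\le2\gamma$.

The variable is $x=(w,y)$, where $y\in\mathbf R^k$ and $w$ consists of blocks $w^{j,s}\in\mathbf R^k$ for $1\le j\le J$ and $1\le s\le m$. We call $j$ the *level* of the block. The dimension is $n=(Jm+1)k$.

A *node* is a word $\nu$ over $\{1,\dots,m\}$ of length $|\nu|\le J$. The root is the empty word $\emptyset$, and the leaves are the words of length $J$. A node $\nu$ that is not a leaf has children $\nu1,\dots,\nu m$. The number $Z$ of nodes satisfies $m^J+2\le Z\le2m^J$.

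Each node has a *secret*, and the secrets are independent. That of the root is $b$, uniform in $\{0,1\}^k$. That of any other node $\nu$ is $c_\nu$, uniform in $[0,1)^k$.

If $\nu$ has length $j\ge1$ and last letter $s$, then its block is $w^{j,s}$, and we define

$$\theta_\nu=\frac1k\sum_{i=1}^k\phi\Big(\frac{w^{j,s}_i}{\lambda_j}-c_{\nu,i}\Big),\qquad g_\nu=\chi(\theta_\nu),$$

$$B_\nu=k\lambda_j^2\,\kappa(\theta_\nu),\qquad W_\nu=k\lambda_j^2\,\theta_\nu-B_\nu.$$

Here $W_\nu$ is the permanent part of the staircase, $B_\nu$ is the switched part, and $g_\nu$ records whether the secret has been found. For the root, set $B_\emptyset=-2\langle b,y\rangle$.

Define weights

$$G_\nu=\prod_sg_{\nu s},\qquad\pi_{\nu s}=(1-g_{\nu s})\prod_{s'<s}g_{\nu s'}.$$

Sums and products over the children of a leaf are empty, so $G_\nu=1$ there. The weights are nonnegative, and $G_\nu+\sum_s\pi_{\nu s}=1$. Working up from the leaves, let

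$$U_\nu=G_\nu B_\nu+\sum_s\pi_{\nu s}U_{\nu s}+\sum_sW_{\nu s}, \tag{1.10}$$

and put $U=U_\emptyset$. With $\Pi_\emptyset=1$ and $\Pi_{\nu s}=\Pi_\nu\pi_{\nu s}$, this unrolls to

$$U=\sum_\nu\Pi_\nu\Big(G_\nu B_\nu+\sum_sW_{\nu s}\Big). \tag{1.11}$$

Three lemmas describe $U$.

**Lemma 1.3.2 (size and smoothness)** *The following hold for every choice of secrets.*

*i) If $|\nu|=j$ and $\|y\|_\infty\le2$, then $|B_\nu|$ and all $|U_{\nu s}|$ are at most $\beta k\lambda_{j+1}^2$.*

*ii) Every partial derivative of $U$ of order $q\in\{0,1,2,3\}$ is bounded in absolute value by*
$$Ck(1+\|y\|_\infty)\sum_{j=0}^J\lambda_j^{2-q}.$$

*Proof.* Part i). For $\nu\ne\emptyset$ we have $|B_\nu|\le2\gamma k\lambda_j^2=\beta k\lambda_{j+1}^2$. For the root, $|B_\emptyset|\le4k\le mk=\beta k\lambda_1^2$. Also
$$|W_{\nu s}|\le(\tfrac1{12}+2\gamma)k\lambda_{j+1}^2\le\tfrac18k\lambda_{j+1}^2.$$
If the stated bound holds for the children of $\nu$, then (1.10) gives

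$$|U_\nu|\le(\beta+m/8)k\lambda_{j+1}^2\le mk\lambda_{j+1}^2=\beta k\lambda_j^2.$$

Induction from the leaves completes the argument.

Part ii). Let $a$ be a multi-index with $|a|\le3$. For $|\nu|=j$, the bracket in (1.11) involves only the scales $\lambda_j$ and $\lambda_{j+1}$. Its derivative $\partial^a$ is therefore bounded by $Ck(1+\|y\|_\infty)\lambda_j^{2-|a|}$.

For a node $\nu$ of length $i-1$, the weights $\pi_{\nu s}$ depend only on blocks of level $i$. Their sum is at most $1$, and $\sum_s|\partial^a\pi_{\nu s}|\le C\lambda_i^{-|a|}$. A derivative of order at most three affects at most three levels. Summing over the letters of a word from last to first thus gives

$$\sum_{|\nu|=j}|\partial^a\Pi_\nu|\le C\lambda_j^{-|a|},$$

with $C$ independent of $j$. The product rule applied to (1.11) gives ii). ∎

**Lemma 1.3.3 (location of nearly critical points)** *Fix $u\in\mathbf R^{Jmk}$. With probability at least $1-Ze^{-k/200}$, every point $x=(w,y)$ with $\|y\|_\infty\le2$ and*

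$$\|w+\nabla_wU(x)-u\|_\infty\le\lambda_J/100 \tag{1.12}$$

*satisfies $G_\emptyset(x)=1$.*

*Proof.* For a node $\nu\ne\emptyset$, write $\lambda=\lambda_{|\nu|}$, and let $w_i,u_i$ denote coordinates in its block. Call $i$ *bad* for $\nu$ if $u_i/\lambda-c_{\nu,i}$ is within $1/50$ of $\mathbf Z+\frac12$. These events are independent, and each has probability $1/25$. By Theorem 1.2.6, with the stated probability no node has more than $k/10$ bad indices. We assume this from now on.

We first show that

$$\Big|w_i+\lambda\phi'\Big(\frac{w_i}\lambda-c_{\nu,i}\Big)-u_i\Big|\le\frac\lambda{50}\ \text{ for all }i\quad\Longrightarrow\quad\theta_\nu<-0.06. \tag{1.13}$$

Put $t_i=w_i/\lambda-c_{\nu,i}$. If $\operatorname{dist}(t_i,\mathbf Z)\ge0.01$, then (1.9) and the hypothesis of (1.13) make $i$ bad. So the second case of (1.9) applies to at least nine tenths of the indices, and

$$\theta_\nu\le0.9\big(-\tfrac1{12}+0.01\big)+0.1\cdot\tfrac1{24}<-0.06.$$

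Now let $x$ be as in the statement. Call $\nu$ *exposed* if $\Pi_\nu\equiv1$ near $x$. The root is exposed. If $\nu$ is exposed, then near $x$

$$U=U_\nu+\sum_{\nu'}\sum_sW_{\nu's}, \tag{1.14}$$

where $\nu'$ runs over the proper prefixes of $\nu$.

*Claim: no child $\nu s$ of an exposed node has $\theta_{\nu s}(x)\in[-0.06,-0.03]$.*

Suppose one does, and let $\lambda=\lambda_{|\nu|+1}$. Since $2\gamma<0.03$, near $x$ we have $B_{\nu s}=0$ and $W_{\nu s}=k\lambda^2\theta_{\nu s}$. Consequently none of $B_\nu,U_{\nu1},\dots,U_{\nu m}$ depends locally on the block of $\nu s$. By (1.10) and (1.14), the function $U$, viewed near $x$ as a function of this block alone, has the form

$$k\lambda^2\theta_{\nu s}+g_{\nu s}Y_1+(1-g_{\nu s})Y_0+\text{constant}.$$

Here $Y_0$ and $Y_1$ are fixed convex combinations of $B_\nu,U_{\nu1},\dots,U_{\nu m}$, so $|Y_1-Y_0|\le2\beta k\lambda^2$ by Lemma 1.3.2. As $|\partial g_{\nu s}/\partial w_i|\le20/(k\lambda)$, we obtain

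$$\Big|\frac{\partial U}{\partial w_i}-\lambda\phi'\Big(\frac{w_i}\lambda-c_{\nu s,i}\Big)\Big|\le40\beta\lambda=\frac\lambda{100}.$$

Together with (1.12), this gives the hypothesis of (1.13) for $\nu s$. Hence $\theta_{\nu s}(x)<-0.06$, a contradiction that proves the claim.

By the claim, for an exposed node $\nu$ each $g_{\nu s}$ is identically $0$ or identically $1$ near $x$. So either $G_\nu\equiv1$ near $x$, or the first child with $g_{\nu s}\equiv0$ is exposed and has $\theta_{\nu s}(x)>-0.03$. Descending from the root in this way, we reach an exposed node $\nu$ with $G_\nu\equiv1$ near $x$, at the latest at a leaf.

Suppose $\nu\ne\emptyset$. Then $\theta_\nu(x)>-0.03$. By (1.10) and (1.14), near $x$ the function $U$ depends on the block of $\nu$ only through the summand

$$B_\nu+W_\nu=k\lambda_{|\nu|}^2\theta_\nu.$$

So (1.12) and (1.13) give $\theta_\nu(x)<-0.06$, again a contradiction. Therefore $\nu=\emptyset$ and $G_\emptyset(x)=1$. ∎

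**Lemma 1.3.4 (one secret per query)** *Suppose a randomized algorithm makes at most $m^J$ queries to $U$, and then outputs a point $\hat x$ and a vector $\hat b$. The probability that $G_\emptyset(\hat x)\ne0$ or $\hat b=b$ is at most*
$$2Z^2e^{-128\gamma^2k}+2^{-k}.$$

*Proof.* List the nodes as $\nu_1,\dots,\nu_Z$ in postorder, so that each node comes after the subtrees of its children, taken from left to right. Then $\nu_Z$ is the root and $\nu_{Z-1}$ is its last child.

For $i\ge2$, the function $g_{\nu_{i-1}}$ is a factor of $\Pi_{\nu_i}G_{\nu_i}$. There are two cases.

- If $\nu_i$ is not a leaf, its predecessor is its last child, and the factor occurs in $G_{\nu_i}$.
- If $\nu_i$ is a leaf, write it as $\nu s1\cdots1$ with $s\ge2$. Its predecessor is $\nu(s-1)$, and the factor occurs in $\pi_{\nu s}$.

For $1\le t<Z$, form $U^{[t]}$ from (1.11) by replacing $g_{\nu_i}$ and $W_{\nu_i}$ by zero for $t\le i<Z$. By the preceding observation, this also removes every $B_{\nu_i}$ with $i>t$. Thus $U^{[t]}$ depends only on the first $t$ secrets.

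Say that $x$ *hits* a node $\nu\ne\emptyset$ if $|\theta_\nu(x)|\ge\gamma$. If $x$ does not hit $\nu$, then $g_\nu$ and $W_\nu$ vanish near $x$. Hence $U=U^{[t]}$ near any point that hits none of $\nu_t,\dots,\nu_{Z-1}$. By Theorem 1.2.6, a point independent of $c_\nu$ hits $\nu$ with probability at most $2e^{-128\gamma^2k}$.

We may assume there are exactly $m^J$ queries, and we regard $\hat x$ as point number $m^J+1\le Z-1$. Simulate the algorithm, answering query number $t$ with $U^{[t]}$. In the simulation, point number $t$ is independent of the secrets of $\nu_t,\dots,\nu_Z$, and $\hat b$ is independent of $b$.

So, outside an event of the stated probability, $\hat b\ne b$, and for every $t$ point number $t$ hits none of $\nu_t,\dots,\nu_{Z-1}$. In that case the simulation coincides with the true run. Moreover $\hat x$ does not hit $\nu_{Z-1}$, so $G_\emptyset(\hat x)=0$. ∎

We can now prove the main result.

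**Theorem 1.3.5 (a tilt does not accelerate identification)** *For every $\alpha\in(0,1)$ there is a constant $C$ such that the following hold for all sufficiently large $M$.*

*i) There are $n\le C\log^2M$, $R\le Cn$, and a random $\mathscr C^\infty$ function $f$ on $\mathbf R^n$ such that, on $[-R,R]^n$, every realization has $|f|\le Cn^3$, $\|\nabla^2f\|\le Cn^3$, and an $M$-Lipschitz Hessian. With $P$ as in Example 1.2.2, and for every fixed $v\in[-\frac12,\frac12]^n$:*

- *Any randomized algorithm making at most $M^{2-\alpha}$ queries outputs the support of a $(1/M)$-critical point of $F_v$ with probability at most $1/M$.*
- *With probability at least $1-1/M$, every critical point $\bar x$ lies in the interior of the box and is nondegenerate with margin $\frac12$. That is, for each $i$, either $|\bar x_i|\ge\frac12$, or $\bar x_i=0$ and $|\partial_if(\bar x)-v_i|\le\frac12$.*

*ii) There are $n\le C\log^2M$ and a random $\mathscr C^\infty$ function $f$ such that, on all of $\mathbf R^n$, every realization has $|f-\frac12|\cdot|^2|\le Cn^3$, $\|\nabla^2f\|\le Cn^3$, and an $M$-Lipschitz Hessian. For every fixed $v\in\mathbf R^n$, any randomized algorithm making at most $M^{2-\alpha}$ queries outputs a point with $|\nabla f(x)-v|\le1/M$ with probability at most $1/M$.*

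*In both parts the algorithm may know $v$ and the law of $f$.*

*Proof.* Choose $m\ge4$ so large that $m\ge A^{1-\alpha/4}$. This is possible because $A=4000m$. Take $k=C_0J$, with an integer $C_0$ depending only on $m$ and large enough that

$$Ze^{-k/200}+2Z^2e^{-128\gamma^2k}+2^{-k}\le m^{-J}\quad\text{for all }J\ge2. \tag{1.15}$$

Then $n$ is of order $J^2$.

Part i). By Lemma 1.3.2, there is a constant $C_1$ with $\|\nabla_wU\|_\infty\le C_1k$ whenever $\|y\|_\infty\le2$. Let $R=2C_1k+6$, let $\mathbf 1$ be the vector of ones, and define

$$f(w,y)=\tfrac12\big|w-\tfrac R2\mathbf 1\big|^2+\tfrac12|y|^2+U(w,y).$$

On the box, Lemma 1.3.2 gives the stated bounds on $f$ and $\nabla^2f$. It also shows that $\nabla^2f$ has Lipschitz constant at most $M_J:=Cn^3A^{J/2}$. Enlarging $C$, we may assume $M_J\ge100/\lambda_J$.

Given $M$, take the largest $J$ with $M_J\le M$. Then $J$ is of order $\log M$, so $n$ is of order $\log^2M$. For large $M$,

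$$M^{2-\alpha}\le M_{J+1}^{2-\alpha}\le CJ^{12}A^{J(1-\alpha/2)}\le A^{J(1-\alpha/4)}\le m^J. \tag{1.16}$$

Let $x$ be $(1/M)$-critical. Then $x=\operatorname{prox}_1P(x-\nabla f(x)+v+\zeta)$ for some $\zeta$ with $|\zeta|\le1/M\le1/4$. This proximal mapping acts coordinatewise, by soft thresholding at $1$ followed by clipping to $[-R,R]$. Denoting that operation by $\mathscr T$, we have

$$y=\mathscr T\big(2G_\emptyset(x)b+v_y+\zeta_y\big),\qquad w=\mathscr T\big(\tfrac R2\mathbf 1-\nabla_wU(x)+v_w+\zeta_w\big). \tag{1.17}$$

The first equation gives $\|y\|_\infty\le2$. Each coordinate of the argument in the second equation then lies in $[2,R-2]$, where $\mathscr T$ subtracts $1$. So the coordinates of $w$ lie in $[1,R-3]$, and (1.12) holds with the fixed vector $u=v_w+(R/2-1)\mathbf 1$.

On the event of Lemma 1.3.3 we conclude that $G_\emptyset(x)=1$. By (1.17), $y_i\ne0$ exactly when $b_i=1$. Hence the support of any $(1/M)$-critical point determines $b$.

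Queries to $f$ can be answered by queries to $U$. Lemma 1.3.4, with (1.15) and (1.16), therefore bounds the probability of success by $m^{-J}\le1/M$.

At a critical point we may take $\zeta=0$. On the same event, (1.17) gives $y_i=1+v_{y,i}\in[\frac12,\frac32]$ if $b_i=1$. If $b_i=0$, it gives $y_i=0$, and then $\partial f/\partial y_i=0$. Together with the bounds on $w$, this proves the nondegeneracy statement.

Part ii). Take $f(w)=\frac12|w|^2+U(w,0)$ on $\mathbf R^{Jmk}$, with the same $J$. The bounds of Lemma 1.3.2 are now global. If $|\nabla f(w)-v|\le1/M$, then $(w,0)$ satisfies (1.12) with $u=v$. On the event of Lemma 1.3.3 this forces $G_\emptyset(w,0)=1$. Lemma 1.3.4, with (1.15) and (1.16), completes the proof. ∎

Since the theorem holds for each fixed admissible tilt, it holds for random ones independent of $f$. Averaging then gives, for each algorithm and each such law of the tilt, a single deterministic $f$ on which the algorithm succeeds with probability at most $1/M$.

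**Corollary 1.3.6 (the exponent is two)** *Consider the problems of Theorem 1.3.5 i), with $v$ uniform on $[-\frac12,\frac12]^n$. To identify the active manifold of a local minimizer with probability at least $\frac12$, more than $M^{2-\alpha}$ queries are necessary, and $M^2(\log M)^{O(1)}$ are sufficient. In terms of the dimension, the lower bound is $2^{\Omega(\sqrt n)}$.*

*Proof.* The active manifold determines the support, so Theorem 1.3.5 gives the lower bound. The last statement follows from $n\le C\log^2M$.

For the upper bound, apply Theorem 1.3.1 with $\delta=1/10$, $\sigma=n^{-1/2}$ and $d\le4n$. Both $\Gamma$ and $r$ can be taken polynomial in $n$. ∎

## 1.4 Conclusion

Tseng's subproblem identifies the active manifold whichever method supplies the iterates. Corollary 1.3.6 gives a quantitative counterpart for nonconvex problems. Whichever method is used, the number of queries can be nearly $M^2$, even after a random tilt and with a constant nondegeneracy margin. For convex semialgebraic regularizers with bounded domain, order $M^2$ also suffices, up to polynomial factors in the other parameters.

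For smooth problems, take $\varepsilon=1/M$ in Theorem 1.3.5 ii). Gradient descent started at $v$ solves those problems with $\varepsilon^{-2}(\log(1/\varepsilon))^{O(1)}$ queries. Its exponent therefore remains optimal under linear perturbations, even when the dimension is polylogarithmic in $1/\varepsilon$.

Several questions remain. Our bounds count queries, and Theorem 1.3.1 does not bound the cost of solving its subproblems. Our perturbations are linear, and we have not treated random quadratic terms. Finally, we do not know whether dimension of order $\log^2M$ is necessary in Theorem 1.3.5.
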